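# Exact Tree-Augmented Credal Classification with Bit Complexity Nearly Linear in the Number of Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree-augmented naive credal classifier can classify an incomplete instance with a number of arithmetic operations linear in the number $n$ of attributes. The operands grow during the propagation, however, and the exact computation takes $\Omega(n^2)$ bit operations in the worst case. This paper gives an exact deterministic algorithm that takes $\ell^{O(1)}n\log^2 n$ bit operations when the local credal sets are separately specified rational polytopes, each described in at most $\ell$ bits. For fixed $\ell$ this is optimal up to the logarithmic factors. The same bound holds for classification in credal trees under epistemic irrelevance.

**Keywords:** Credal classification, Credal networks, Imprecise probabilities, Exact computation, Bit complexity.

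## 1 Introduction

A credal classifier describes its knowledge by a set of probability distributions. It discards a class when some other class is more probable under all of them, and it returns the classes that remain [19]. Its answer is thus decided by the signs of certain extreme values, and an exact algorithm must find these signs however small the values are.

Fagiuoli and Zaffalon [7] extended the tree-augmented naive Bayes classifier (TAN) [9] to sets of distributions. Their main result is that the resulting *tree-augmented naive credal classifier* (TANC) classifies incomplete instances exactly in time linear in $n$, provided that the local credal sets are specified separately (see also [20]). Later work has treated other ways of learning TANCs [5] and has given a linear-time algorithm for credal trees under epistemic irrelevance [4]. Under strong independence, general inferences in credal trees are NP-hard [12], although they can be approximated efficiently when the number of states is bounded [13].

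These linear bounds charge one unit for each arithmetic operation. An exact message has a length proportional to the size of the subtree that sends it, so a propagation that writes down all the messages can take quadratic time. Rounding the messages to a fixed precision loses exactness. The same difficulty is known for Markov decision processes [10].

With precise probabilities there is a standard remedy. Propagation along a chain is a product of known matrices, which a balanced *product tree* evaluates in nearly linear time [2]. In a credal chain the matrices are not known in advance. Each one solves linear programs whose objective is the preceding message, and that message is what we cannot afford to compute.

This paper removes the obstacle. If every local credal set is given in at most $\ell$ bits, by vertices or by linear constraints, we classify any instance exactly in $\ell^{O(1)}n\log^2n$ bit operations. The assumptions on the model are those of [7]. To our knowledge, no bound subquadratic in $n$ was known. For probability intervals and a fixed number of states, our bound equals the product-tree bound for the precise naive Bayes classifier. The improvement concerns bit operations and the dependence on $n$: for intervals, the number of states enters with exponent five, against two in [7].

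Several ideas come from elsewhere. Running a recursion on short approximations and accumulating its matrices is the principle of the Knuth–Schönhage algorithm for continued fractions [14], which Bell and Schleimer [1] have adapted to curves on surfaces. Frank and Tardos [8] showed, by lattice reduction, that a short vector can replace a long one in all sign tests with small integer coefficients. We also use heavy paths [16] and the variable-fixing method of Tardos [17]. Our main tool is a *filter* that answers any number of linear queries about a vector of dimension $d$ while consulting that vector at most $d^2+d$ times. It needs no lattice reduction, and it allows ties and arbitrarily close near-ties.

Section 2 introduces the basic concepts, and Section 3 recalls the TANC and shows why its propagation is quadratic. The new algorithm is developed in Section 3.1 and analysed in Section 3.2. Section 4 treats induced classifiers and epistemic trees.

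## 2 Basic concepts

### 2.1 Notations

A variable $X$ takes values in a finite set $\Omega_X$. The class is $C$, the attributes are $A_1,\dots,A_n$ with $n\ge2$, and $\overline\Omega$ is the largest number of states of an attribute. Lower and upper probabilities are written $\underline P$ and $\overline P$. Logarithms are in base 2.

We count bit operations, charging a memory access the length of its address. Integers of $k$ bits can be multiplied, or divided with remainder, in $O(k\log k)$ bit operations [11]. Fractions need not be in lowest terms.

A *form* is a row vector $a\in\mathbb Z^d$, where $d\ge2$. It has *height at most $h$* if $\sum_i|a_i|\le2^h$. An integer matrix has height at most $h$ if all its rows do. Bounds on heights add under matrix multiplication. By Hadamard's inequality, the minors of a matrix with $d$ columns and height at most $h$ are at most $2^{dh}$ in absolute value.

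For an integer $p\ge1$, a *$p$-estimate* of a real number $y$ is a binary floating-point number $\hat y$ such that
$$|\hat y-y|\le2^{-p}|y|.$$
The error is relative, so an estimate gives the sign of $y$, and it is zero exactly when $y$ is zero. If a number is within relative error $2^{-p-2}$ of $y$, cutting it to $p+3$ significant bits gives a $p$-estimate. We therefore store $p$-estimates with a mantissa of $O(p)$ bits and a separate exponent, and we shorten more precise estimates when necessary.

### 2.2 Credal sets and credal networks

A *credal set* is here a non-empty rational polytope of distributions. It is given by a list of vertices or by linear constraints, with all coordinates written out. *Probability intervals* are the case in which the constraints bound the probability of each state. They are *reachable* if every endpoint is attained [3].

A credal network attaches a local credal set to each node and each joint state of its parents. The sets are *separately specified*: any choice of one distribution from each set is allowed. Each choice gives a Bayesian network, and $\mathcal P$ denotes the set of the resulting joint distributions.

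## 3 Credal TANs

In a TANC the class is a parent of every attribute, and each attribute has at most one other parent. Let $e$ be an observation of some of the attributes. As in [7], the others are summed out. A class $c$ *dominates* a class $c'\ne c$ if
$$\min_{P\in\mathcal P}\ \big(P[c,e]-P[c',e]\big)>0. \tag{1}$$
The credal classification of $e$ is the set of undominated classes. The quantities $P[C]$, $P[e|c]$ and $P[e|c']$ depend on disjoint collections of local sets, so (1) is equivalent to
$$\min_{P\in\mathcal P_C}\ \big(P[c]\,\underline P[e|c]-P[c']\,\overline P[e|c']\big)>0, \tag{2}$$
where $\mathcal P_C$ is the credal set of the class.

Fix $c$ and omit it from the notation. The attributes form a forest, which we turn into a tree by adding a root with a single state. For uniformity, the root is regarded as conditioned on a single parent state. Write $\mathcal P_X^u$ for the local set of $X$ when its parent is in state $u$. Let $\chi_X(x)$ be 1 if $x$ is compatible with $e$, and 0 otherwise. The *lower message* of $X$ is
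$$\underline\mu_X(u)=\min_{P\in\mathcal P_X^u}\ \sum_x P[x]\,\chi_X(x)\prod_{Y\text{ child of }X}\underline\mu_Y(x). \tag{3}$$
The upper message $\overline\mu_X$ is defined with maxima. The next proposition restates the node absorption and removal of [7].

**Proposition 1** *The lower and upper messages of the root are $\underline P[e|c]$ and $\overline P[e|c]$.*

**Proof.** Choose one distribution in each local set. The probability of the observations in the subtree of $X$, given $u$, obeys (3) with the chosen distribution in place of the minimum. All terms are non-negative, so by induction this probability is at least $\underline\mu_X(u)$. Equality holds everywhere if a minimizer is chosen in every set. The upper case is symmetric. ■

The following example shows the cost of evaluating (3) node by node. Take a binary chain $A_1\to\dots\to A_n$. For both classes, let the probability of state 1 lie in $[\frac14,\frac12]$ after state 0, and in $[\frac12,\frac34]$ after state 1 and at $A_1$. Observe only $A_n=1$. By induction, the messages of the $t$-th node from the end, for $t<n$, are
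$$\underline\mu=\Big(\frac{1-4^{-t}}3,\ \frac{1+2\cdot4^{-t}}3\Big),\qquad \overline\mu=\Big(\frac{2-2\cdot4^{-t}}3,\ \frac{2+4^{-t}}3\Big).$$
The first entry has denominator $4^t$ in lowest terms. Writing down the messages therefore takes $\Omega(n^2)$ bits.

The example also has near-ties throughout. Each minimizer depends on the order of two entries that differ by $4^{-t}$. Moreover, if $P[c]=\frac23$ and $P[c']=\frac13$, the two terms in (2) tend to $\frac29$ and differ by only $4^{-n}/3$.

### 3.1 The core algorithm

We shall find all the minimizers in (3) without computing all the messages. We first construct the filter and use it to execute a long sequence of linear maps that are chosen adaptively. We then show that the local linear programs fit this scheme, and we apply it to the tree.

#### 3.1.1 Filtering requests

Let $v\in\mathbb R^d$, let $h\ge1$ be an integer, and put $R=d\,2^{dh}$. The starting point is that the values taken at $v$ by forms of small height cannot have more than $d$ widely separated orders of magnitude.

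**Proposition 2** *There are no forms $a_0,\dots,a_d$ of height at most $h$ such that $0<R\,|a_{i-1}v|<|a_iv|$ for $i=1,\dots,d$.*

**Proof.** Suppose there are. Let $j$ be the least index such that $a_j$ is in the span of its predecessors. Since $a_0\ne0$, we have $1\le j\le d$. The forms $a_0,\dots,a_{j-1}$ are independent, so they have a non-zero integer minor of order $j$. Cramer's rule gives $a_j=\sum_{i<j}\lambda_ia_i$ with $|\lambda_i|\le2^{dh}$. Hence $|a_jv|\le R\,|a_{j-1}v|$, a contradiction. ■

A *request* consists of a form $a$, and it is answered by an estimate of $av$.

**Proposition 3** *Let $p'=p+7dh$, and suppose that an oracle returns $p'$-estimates of $av$ for forms of height at most $h$. Any sequence of requests of height at most $h$, chosen adaptively, can be answered with $p$-estimates using at most $d^2+d$ oracle calls in total. The initialization and each request cost $O(d^2)$ arithmetic operations on integers of $O(p')$ bits and $O(d)$ operations on exponents.*

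**Proof.** The filter keeps a non-singular matrix $B$ of height at most $h$, with rows $\beta_1,\dots,\beta_d$. It also keeps $D=\det B$, the adjugate $G=DB^{-1}$, and $p'$-estimates $\hat y_i$ of $y_i=\beta_iv$. Initially $B$ is the identity, which costs $d$ oracle calls.

The request $a=0$ has answer 0. Given $a\ne0$, compute $k=aG$. The integer $k_i$ is the determinant of $B$ with row $i$ replaced by $a$. Therefore
$$\sum_i|k_i|\le R,\qquad D\,av=\sum_ik_iy_i .$$
Among the indices with $k_i\ne0$, let $j$ maximize $|\hat y_i|$, and put $y^*=|\hat y_j|$. If $y^*=0$, then $av=0$ and we return 0.

Otherwise, let $\eta$ be the power of two with $2^{-p'-1}y^*<\eta\le2^{-p'}y^*$. For each $i$ with $k_i\ne0$, truncate $\hat y_i$ to a multiple $\tilde y_i$ of $\eta$. The integers $\tilde y_i/\eta$ have $O(p')$ bits. For these indices $|y_i|\le2y^*$, and so $|\tilde y_i-y_i|\le3\cdot2^{-p'}y^*$. Put
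$$S=\sum_{i:\,k_i\ne0}k_i\tilde y_i,\qquad\theta=\frac{y^*}{4R}.$$
Since $2^{5dh}\ge96d^2$ for $d\ge2$, we have $2^{p'}\ge96R^2\,2^p$. It follows that
$$|S-D\,av|\le3R\,2^{-p'}y^*\le2^{-p-3}\theta. \tag{4}$$

*Case 1: $|S|\ge\theta$.* By (4), $|D\,av|\ge\theta/2$, and $S/D$ is within relative error $2^{-p-2}$ of $av$. We cut it to $p+3$ bits and return it. The oracle is not called.

*Case 2: $|S|<\theta$.* Using (4), $|D|\ge1$ and $y^*\le2|y_j|$, we get
$$|av|<2\theta\le|y_j|/R. \tag{5}$$
We call the oracle on $a$ and return its answer. We also replace row $j$ of $B$ by $a$, and $\hat y_j$ by that answer. The new determinant is $k_j\ne0$. If $g_1,\dots,g_d$ are the columns of $G$, the new adjugate has columns
$$g_j'=g_j,\qquad g_i'=(k_jg_i-k_ig_j)/D\quad(i\ne j),$$
as multiplication by the new matrix confirms. This is the usual fraction-free pivot [6], and it takes $O(d^2)$ operations on integers of $O(dh)$ bits.

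It remains to count the occurrences of Case 2. A form removed from row $j$ has a non-zero value at $v$. By (5), the absolute value for its successor is smaller by a factor of more than $R$. If row $j$ were replaced $d+1$ times, the removed forms, read in reverse order, would contradict Proposition 2. Each row is thus replaced at most $d$ times, and Case 2 occurs at most $d^2$ times. ■

#### 3.1.2 Sequences of steps

A *step of weight $w$*, for an integer $w\ge1$, is a procedure that acts on a current vector $v\in\mathbb Z^d$. It may request $w$-estimates of $av$ for forms $a$ of height at most $w$, and it has no other access to $v$. It then returns a $d\times d$ matrix $M$ of height at most $w$, and the current vector becomes $Mv$.

**Proposition 4** *Consider a sequence of steps of weights $w_1,\dots,w_m$, each making at most $q$ requests, applied to $(1,\dots,1)^T$. Let $W=\sum_tw_t$. All requests can be answered, and the final vector computed exactly, in*
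$$O\Big((q+d^2)\,d^3\log(dW)\sum_{t=1}^m w_t\big(1+\log(W/w_t)\big)\Big) \tag{6}$$
*bit operations, apart from the internal work of the steps.*

**Proof.** A *block* $I$ is a run of consecutive steps, and $W_I$ is its total weight. Let $v$ be the current vector at the start of $I$. We define a procedure that executes $I$ and returns the product $M_I$ of its matrices. Its only access to $v$ is an oracle giving $14dW_I$-estimates of $av$ for forms of height at most $W_I$. An empty block returns the identity. A non-empty block is treated as follows.

1. Place the filter of Proposition 3 in front of the oracle, with $h=W_I$ and $p=7dW_I$.
2. Let $t$ be the first step at which the cumulative weight exceeds $W_I/2$. The blocks $I'$ before $t$ and $I''$ after $t$ have weight at most $W_I/2$.
3. Execute $I'$ recursively, answering each of its oracle calls $a$ by sending $a$ to the filter.
4. Execute step $t$, answering each request $a$ by sending $aM_{I'}$ to the filter. Let $M_t$ be its matrix.
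5. Execute $I''$ recursively, answering each of its oracle calls $a$ by sending $aM_tM_{I'}$ to the filter.
6. Return $M_{I''}M_tM_{I'}$.

The current vectors at the start of points 3, 4 and 5 are $v$, $M_{I'}v$ and $M_tM_{I'}v$, so the right quantities are estimated. Every form sent to the filter has height at most $W_{I'}+w_t+W_{I''}=W_I$. The precision $7dW_I$ is at least $w_t$, $14dW_{I'}$ and $14dW_{I''}$. The procedure is therefore correct by induction. For the whole sequence, the oracle just adds the entries of $a$.

By Proposition 3, each sub-block calls its oracle at most $d^2+d$ times, whatever its length. The filter of $I$ thus receives at most $q+2(d^2+d)$ requests. Translating and answering one of them takes $O(d^2)$ operations on integers of $O(dW_I)$ bits. Every estimated quantity is an integer of absolute value at most $2^W$, so exponents have $O(\log(dW))$ bits. Including the splitting and the two matrix products, the work done for $I$ outside the recursive calls is
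$$O\big((q+d^2)\,d^3\,W_I\log(dW)\big).$$
Weights at least halve at each level of the recursion, so step $t$ belongs to at most $1+\log(W/w_t)$ blocks. Summing over the blocks gives (6). ■

#### 3.1.3 Local linear programs

We now show that estimates suffice to find exact minimizers.

**Proposition 5** *Let a credal set be described in at most $\ell$ bits, and let $\gamma$ be a real vector accessible only through requests. A vertex minimizing $\sum_xP[x]\gamma_x$ can be found with $\ell^{O(1)}$ requests of height and precision $\ell^{O(1)}$, together with $\ell^{O(1)}$ bit operations and operations on exponents. For probability intervals on at most $d$ states, $d^2$ requests of height and precision 1 suffice, and any common denominator of the endpoints is a denominator of the minimizer.*

**Proof.** For intervals, order the states by requesting the signs of $\gamma_x-\gamma_{x'}$. Start from the lower endpoints, and assign the remaining mass in increasing order of $\gamma_x$, up to the upper endpoints [3]. For a list of vertices, two vertices are compared by one sign request, after clearing denominators.

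For linear constraints we adapt the argument of [17]. Add slack variables of cost zero, and write the set as $\{z\ge0:Hz=f\}$, with integer data and $H$ of full row rank with $r$ columns. Let $\Gamma\ge1$ be an integer of $\ell^{O(1)}$ bits that bounds the absolute values of all minors of $(H\ f)$. The non-zero coordinates of a vertex lie in $[1/\Gamma,\Gamma]$. Put
$$K=1+r\Gamma,\qquad\delta=1/(4rK^2\Gamma^2).$$
Regard $\gamma$ as a row vector. For a basis $J$, the vector of reduced costs is $\rho_J(\gamma)=\gamma-\gamma_JH_J^{-1}H$. The map $\rho_J$ is linear and has norm at most $K$ for the maximum norm. It vanishes on the row space of $H$, so $\rho_J\circ\rho_{J'}=\rho_J$ for any two bases.

Take any basis $J$. The coordinates of $|\det H_J|\,\rho_J(\gamma)$ are given by forms of polynomial height, and we request their estimates with precision $\lceil\log(1/\delta)\rceil+4$. If all are zero, the objective is constant on the polytope and any vertex is optimal.

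Otherwise, scale the estimates by a power of two so that the largest absolute value lies in $[2,4)$, and round them to within $\delta/2$. This gives a vector $\tilde\varphi$ of polynomial size such that, for some $\sigma>0$,
$$\varphi=\sigma\rho_J(\gamma),\qquad\|\varphi\|_\infty\ge1,\qquad\|\tilde\varphi-\varphi\|_\infty\le\delta .$$
Solve the linear program with objective $\tilde\varphi$ in polynomial time [15]. We obtain a feasible basis $J'$, with vertex $z'$, such that $\tilde\tau=\rho_{J'}(\tilde\varphi)\ge0$.

Let $\tau=\rho_{J'}(\varphi)=\sigma\rho_{J'}(\gamma)$. Then $\|\tau-\tilde\tau\|_\infty\le K\delta$. Also $\|\tau\|_\infty\ge1/K$, because $\rho_J(\tau)=\varphi$. Hence the largest coordinate $\tilde\tau_j$ is at least $1/(2K)$, and in particular $j\notin J'$. For every vertex $z$ with $z_j>0$,
$$\sigma(\gamma z-\gamma z')=\tau z\ \ge\ \tilde\tau_jz_j-K\delta\,r\Gamma\ \ge\ \frac1{2K\Gamma}-\frac1{4K\Gamma}>0 .$$
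Thus all optimal vertices have $z_j=0$. Delete column $j$ and repeat on this face. The row rank is unchanged because $J'$ remains, and there are at most $r$ rounds. ■

#### 3.1.4 Algorithm

Put $d=\overline\Omega+1$ and number the states of each attribute from 1. An integer vector $v$ *represents* a function $f$ on such a set of states if $v_d>0$ and $f(x)=v_x/v_d$ for each state $x$. Its other coordinates are ignored.

Choose an integer $b\ge1$ that bounds the heights and precisions in Proposition 5. Choose it also so that the minimizers selected at any one node have a common denominator at most $2^b$. Vertices have polynomial size, so $b=\ell^{O(1)}$ suffices.

Let $n_X$ be the number of nodes in the subtree of $X$. At each internal node, call one child with largest subtree *heavy* and the others *light*. The arcs to heavy children partition the nodes into *heavy paths* [16]. We compute the message explicitly only for the top node $Z$ of each path. It will be represented by a vector $z_Z$ with entries at most $2^{bn_Z}$ in absolute value. Two kinds of step are used.

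- The *product step* of a light child $Y$ makes no requests and returns the diagonal matrix with diagonal $z_Y$. Its weight is $bn_Y$.
- The *local step* of a node $X$ uses Proposition 5 to find, for each parent state $u$, a vertex $P_u\in\mathcal P_X^u$ minimizing $\sum_xP[x]\chi_X(x)v_x$. Let $Q\le2^b$ be a common denominator of these vertices. The step returns the matrix with entries $Q\,P_u[x]\chi_X(x)$ in positions $(u,x)$, entry $Q$ in position $(d,d)$, and zeros elsewhere. Its weight is $b$.

The vector $z_Z$ is computed as follows.

1. Compute $z_Y$ recursively for every light child $Y$ of a node on the path of $Z$.
2. Go through the path from its leaf up to $Z$. For each node, list the product steps of its light children and then its local step.
3. Execute this sequence by Proposition 4, and return the final vector.

To check correctness, note that the initial vector represents the constant 1. A product step multiplies the represented function by $\underline\mu_Y$. By induction along the path, the vector that reaches the local step of $X$ represents the product of the messages of all the children of $X$. The positive factor $v_d$ does not change the minimizers, so by (3) the next vector represents $\underline\mu_X$.

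Each node in the subtree of $Z$ contributes exactly $b$ to the total weight of the sequence. This weight is therefore $bn_Z$, which gives the required bound on $z_Z$. At the root we obtain $\underline P[e|c]$ by Proposition 1. Maximizing in the local steps gives $\overline P[e|c]$.

### 3.2 Computational complexity

**Theorem 6** *Consider a TANC with $n$ attributes and separately specified credal sets, and an observation $e$ of any subset of the attributes. The credal classification of $e$, and the fractions $\underline P[e|c]$ and $\overline P[e|c]$ for all classes, can be computed exactly and deterministically within the following numbers of bit operations.*

*(a) If every local set, including $\mathcal P_C$, is given by vertices or linear constraints in at most $\ell$ bits:*
$$\ell^{O(1)}\,n\log^2n. \tag{7}$$

*(b) If the local sets are reachable probability intervals, and the endpoints for $C$, as well as those for each attribute given each class, are written over a common denominator at most $2^b$, with $b\ge1$:*
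$$O\big(|\Omega_C|\,\overline\Omega^{\,5}\,nb\,\log n\,\log(\overline\Omega nb)\big). \tag{8}$$

**Proof.** Fix a class. For the path with top $Z$, the sum in (6) is
$$b\sum_X(1+\log n_Z)+b\sum_Yn_Y\Big(1+\log\frac{n_Z}{n_Y}\Big),$$
where $X$ ranges over the nodes of the path and $Y$ over their light children. Charge each term of the first sum to $X$. Share each term of the second sum equally among the $n_Y$ nodes in the subtree of $Y$.

Consider any node, and let $Z_0,\dots,Z_k$ be the tops of the heavy paths met on the way from the root to it. Its total charge is
$$b\sum_{i<k}\Big(1+\log\frac{n_{Z_i}}{n_{Z_{i+1}}}\Big)+b(1+\log n_{Z_k})=b\big(k+1+\log(n+1)\big).$$
The subtree of a light child has at most half as many nodes as that of its parent, so $k\le\log(n+1)$. The sum of (6) over all paths is therefore
$$O\big((q+d^2)\,d^3\,nb\,\log n\,\log(dnb)\big). \tag{9}$$
This cost is incurred twice for each class.

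In case (a), the numbers $d$, $|\Omega_C|$, $q$ and $b$ are $\ell^{O(1)}$. The internal work of a local step is $\ell^{O(1)}\log n$, where the logarithm accounts for the exponents. Each of the fewer than $|\Omega_C|^2$ tests (2) is a linear program whose objective, after clearing denominators, has entries of $O(nb)$ bits. We solve it by Proposition 5, answering the requests by direct evaluation, and then evaluate the objective at the minimizer. This takes $\ell^{O(1)}n\log n$ bit operations, and (7) follows.

In case (b), Proposition 5 shows that the given $b$ meets the requirements of Section 3.1.4. One ordering of the states serves all parent states, so $q\le d^2$. The internal work of the steps is dominated by (9).

It remains to perform the tests. For $c\ne c'$, reachability gives
$$\sum_{c''\ne c,c'}\underline P[c'']\ \le\ 1-\underline P[c]-\overline P[c']\ \le\sum_{c''\ne c,c'}\overline P[c''].$$
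So one distribution attains both $\underline P[c]$ and $\overline P[c']$, as is known from the naive case [19]. By (2), a class $c'$ is undominated exactly when
$$\overline P[c']\,\overline P[e|c']\ \ge\ \max_c\ \underline P[c]\,\underline P[e|c].$$
Including $c=c'$ in the maximum does not affect the condition. The classification thus needs $O(|\Omega_C|)$ further operations on integers of $O(nb)$ bits, and (8) follows. ■

For fixed $\ell$, bound (7) is optimal up to the factor $\log^2n$. Indeed, a naive Bayes classifier can compute the majority of $n$ binary attributes, and in the worst case all of them must be read.

A closer comparison is possible for (8). In a precise naive Bayes classifier, computing $P[e|c]$ exactly means multiplying $n$ fractions of $b$ bits. The product tree does this in $O(nb\log n\log(nb))$ bit operations [2, 11], and we know of no better general bound. For fixed $\overline\Omega$, this is the cost per class in (8).

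Node-by-node propagation with intervals takes $O(|\Omega_C|\overline\Omega^{\,2}n^2b)$ bit operations, up to logarithmic factors. Up to such factors, (8) is smaller by a factor $n/\overline\Omega^{\,3}$.

## 4 Induced TANCs and epistemic trees

In [7] a TANC is induced from $N$ complete records by the imprecise Dirichlet model with parameter $s$ [18]. Suppose that $s$ is a positive integer. The intervals of one conditional distribution are reachable and share a denominator at most $N+s$. Given the class, an attribute has at most $\overline\Omega$ such distributions. Theorem 6(b) therefore applies with $b=\lceil\overline\Omega\log(N+s)\rceil$.

The method also applies to credal trees under epistemic irrelevance, where the class may be any node. Dominance is defined by (1), with $\mathcal P$ replaced by the joint model of [4].

We use the following recursion from [4, Section 6]. Let $X_1=C,X_2,\dots,X_m$ be the path from the class to the root. Let $\underline\alpha_i$ be the product of $\chi_{X_i}$ and the lower messages (3) of those children of $X_i$ that are not on this path. Define $\overline\alpha_i$ likewise with upper messages. Let $f_0$ be 1 at $c$, $-1$ at $c'$ and 0 elsewhere, and put
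$$f_i(u)=\min_{P\in\mathcal P_{X_i}^u}\sum_xP[x]\Big(\underline\alpha_i(x)\max\{f_{i-1}(x),0\}+\overline\alpha_i(x)\min\{f_{i-1}(x),0\}\Big). \tag{10}$$
Then the left-hand side of (1) equals $f_m$.

**Proposition 7** *Consider a credal tree under epistemic irrelevance with $n$ nodes, whose local sets are given in at most $\ell$ bits each. Let the class be any unobserved node. The credal classification can be computed exactly in $\ell^{O(1)}n\log^2n$ bit operations.*

**Proof.** Let $d$ exceed the largest number of states by one. The subtrees hanging from the path are disjoint. By Section 3.1.4 and (9), the lower and upper messages of their roots $Y$ can all be computed within the stated bound. Write $\underline\mu_Y$ and $\overline\mu_Y$ over a common denominator at most $2^{2bn_Y}$.

For a pair of classes, we express (10) as a sequence of steps. The first step has weight 1 and returns the diagonal matrix that produces a representation of $f_0$. The product step of $Y$ now requests the sign of each coordinate of the current vector. It multiplies the represented function by $\underline\mu_Y(x)$ where it is non-negative, and by $\overline\mu_Y(x)$ elsewhere. This step has weight $2bn_Y$.

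Messages are non-negative, so these multiplications never reverse a sign. Together with $\chi_{X_i}$ they produce the expression in parentheses in (10). The local steps are unchanged, since Proposition 5 allows objectives of either sign.

The total weight is at most $2bn+1$, so (6) is $\ell^{O(1)}n\log^2n$. There are at most $\ell^2$ pairs of classes. ■

## 5 Conclusions

Exact classification with a separately specified TANC is nearly linear in the number of attributes even when every bit operation is counted. The reason is that a block of the propagation, however long, needs only $d^2+d$ estimates about the message that enters it. Their precision depends on the weight of the block, and not on the length of that message.

Two questions remain. One is whether the exponent of $\overline\Omega$ in (8) can be brought down to that of matrix multiplication, which suffices for precise chains. The other is how the method performs in practice. We have made no experiments, and floating-point propagation with rigorous error bounds remains the natural first attempt on an instance. When that attempt cannot decide a test, Theorem 6 bounds the cost of deciding it exactly.

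## References

[1] M. C. Bell and S. Schleimer. The word problem for the mapping class group in quasi-linear time. arXiv:2511.02459, 2025.

[2] D. J. Bernstein. Fast multiplication and its applications. In *Algorithmic Number Theory*, MSRI Publications 44, pages 325–384. Cambridge University Press, 2008.

[3] L. M. de Campos, J. F. Huete, and S. Moral. Probability intervals: a tool for uncertain reasoning. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 2(2):167–196, 1994.

[4] G. de Cooman, F. Hermans, A. Antonucci, and M. Zaffalon. Epistemic irrelevance in credal nets: the case of imprecise Markov trees. *International Journal of Approximate Reasoning*, 51(9):1029–1052, 2010. arXiv:1008.2514.

[5] G. Corani and C. P. de Campos. A tree augmented classifier based on Extreme Imprecise Dirichlet Model. *International Journal of Approximate Reasoning*, 51(9):1053–1068, 2010.

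[6] J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.

[7] E. Fagiuoli and M. Zaffalon. Tree-augmented naive credal classifiers. In *IPMU 2000*, Madrid, 2000.

[8] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65, 1987.

[9] N. Friedman, D. Geiger, and M. Goldszmidt. Bayesian network classifiers. *Machine Learning*, 29(2/3):131–163, 1997.

[10] S. Giro. Efficient computation of exact solutions for quantitative model checking. arXiv:1207.1264, 2012.

[11] D. Harvey and J. van der Hoeven. Integer multiplication in time $O(n\log n)$. *Annals of Mathematics*, 193(2):563–617, 2021.

[12] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: new complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014.

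[13] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning*, 53(8):1183–1199, 2012.

[14] A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1:139–144, 1971.

[15] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[16] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.

[17] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.

[18] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *Journal of the Royal Statistical Society B*, 58(1):3–57, 1996.

[19] M. Zaffalon. The naive credal classifier. *Journal of Statistical Planning and Inference*, 105(1):5–21, 2002.

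[20] M. Zaffalon and E. Fagiuoli. Tree-based credal networks for classification. *Reliable Computing*, 9(6):487–509, 2003.
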